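# The Order of Smoothness Needed for *V*-Proximal Calculus in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorems on *V*-primal lower nice functions in [Mathematics 2020, 8, 2066] assume that the space is *V*-proximal trustworthy, that is, that its *V*-proximal subdifferential satisfies the fuzzy sum rule. We study how much differentiability of a finite dimensional norm guarantees this assumption. For $n\ge3$ and $q>4$, the least $m$ such that every $q$-uniformly convex $C^m$ norm on $\mathbb R^n$ is *V*-proximal trustworthy lies between $q/2$ and $q/2+n^2$. Every real analytic norm on $\mathbb R^n$ has the property, but some strictly convex $C^\infty$ norm on $\mathbb R^3$ does not. Three is the least possible dimension, since every smooth strictly convex normed plane is *V*-proximal trustworthy.

**Keywords:** *V*-proximal subdifferential; *V*-proximal normal cone; *V*-proximal trustworthy space; fuzzy sum rule; Bregman distance

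## 1. Introduction and Preliminaries

Throughout, $X=(\mathbb R^n,N)$ is a smooth normed space with $n\ge2$. The Euclidean norm is written $|\cdot|$, and $X^*$ is identified with $\mathbb R^n$ through the Euclidean product. The norm $N$ is called $C^m$, or analytic, if it is so away from the origin. The letters $c$ and $C$ denote positive constants that may change from line to line.

For a $C^1$ function $\varphi$, put
$$\Delta_\varphi(x,y):=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle .$$
The duality mapping is $J=\nabla(N^2/2)$, and Alber's functional is given by $V(Jx,y)=\Delta_{N^2}(x,y)$. For $x\ne0$,
$$V(Jx,y)=(N(y)-N(x))^2+2N(x)\Delta_N(x,y).\tag{1}$$

**Definition 1** ([2])**.** *Let $f$ be lower semicontinuous (l.s.c.) and finite at $x$. The V-proximal subdifferential $\partial^\pi f(x)$ consists of the vectors $x^*$ such that, for some $\sigma>0$,*
$$f(y)\ge f(x)+\langle x^*,y-x\rangle-\sigma V(Jx,y)\quad\text{for all $y$ near $x$.}$$

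For the indicator function of a closed set $S$, this gives the normal cone $N^\pi(S;x)$. The geometric subdifferential $\partial_G^\pi f(x)$ consists of those $x^*$ for which $(x^*,-1)\in N^\pi(\operatorname{epi}f;(x,f(x)))$, where $X\times\mathbb R$ carries the $\ell_2$-sum norm. Since $N^2$ is $C^1$, these objects are contained in their Fréchet counterparts $\partial^Ff(x)$ and $N^F(S;x)$.

Write $U_f(u,\epsilon):=\{x:N(x-u)\le\epsilon,\ |f(x)-f(u)|<\epsilon\}$, and let $\mathbb B_*$ be the dual unit ball.

**Definition 2** ([4])**.** *The space $X$, or its norm, is V-proximal trustworthy if*
$$\partial^\pi(f_1+f_2)(u)\subset\bigcup\{\partial^\pi f_1(u_1)+\partial^\pi f_2(u_2):u_i\in U_{f_i}(u,\epsilon)\}+\epsilon\mathbb B_*$$
*whenever $\epsilon>0$, $f_1$ is l.s.c. and $f_2$ is Lipschitz near $u$.*

We use two facts about $q$-uniform convexity. First, by Proposition 4 in [1], it implies that on bounded sets
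$$|Jx-Jy|\ge c|x-y|^{q-1}\quad\text{and}\quad V(Jx,y)\ge c|x-y|^q.\tag{2}$$
Second, it follows from the condition
$$\Delta_N(x,y)\ge c|x-y|^q\quad\text{whenever }N(x)=N(y)=1.\tag{3}$$
Indeed, $2-N(x+y)=\Delta_N(w,x)+\Delta_N(w,y)$ for $w=(x+y)/N(x+y)$.

Bounkhel and Bachar proved Theorems 4–6 of [1] for $p$-uniformly smooth, $q$-uniformly convex spaces that are also *V*-proximal trustworthy. The sum rule was obtained in [3] under additional assumptions on the norm. It was proven in [4] for the Lebesgue, Sobolev and Schatten spaces with exponent in $(1,\infty)$.

In finite dimensions, $\partial^\pi$ is an instance of the relatively proximal subdifferential of Laude, Ochs and Cremers [5]. That subdifferential reduces to the classical proximal one when the kernel is $C^2$ with positive definite Hessian. We are concerned with what happens when the Hessian degenerates, and we know of no earlier strictly convex finite dimensional space in which Definition 2 fails. The limiting example of Vanderwerff and Zhu [6] is of another kind, as it concerns two merely l.s.c. functions in infinite dimensions.

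Let $m(n,q)$ be the least integer $m\ge1$ such that every $q$-uniformly convex $C^m$ norm on $\mathbb R^n$ is *V*-proximal trustworthy. We prove that $m(2,q)=1$ (Theorem 1) and that
$$\frac q2\le m(n,q)\le\frac q2+n^2\qquad\text{for } n\ge3,\ q>4\tag{4}$$
(Theorems 2 and 3). We do not determine the best additive term.

The upper bound gives new spaces to which the theorems of [1] apply. The lower bound shows that trustworthiness does not follow from their other hypotheses, even in $\mathbb R^3$ and with any finite number of derivatives. The examples also show that trustworthiness cannot be omitted from Proposition 1 of [1], or from the identification of limiting subdifferentials used to prove Theorem 5 there. They do not contradict the conclusions of [1] about *V*-primal lower nice functions themselves.

## 2. *V*-Proximal Trustworthy Planes

We begin with a standard reformulation of the sum rule.

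**Lemma 1.** *The space $X$ is V-proximal trustworthy if and only if, for every l.s.c. $f$, every $x^*\in\partial^Ff(\bar x)$ and every $\epsilon>0$, there is $x\in U_f(\bar x,\epsilon)$ with $x^*\in\partial^\pi f(x)+\epsilon\mathbb B_*$.*

**Proof.** For necessity, take $f_2:=\epsilon N(\cdot-\bar x)-\langle x^*,\cdot\rangle$. Then $f+f_2$ has a local minimum at $\bar x$, and all subgradients of $f_2$ lie in $-x^*+\epsilon\mathbb B_*$. The sum rule gives the assertion with $2\epsilon$.

For sufficiency, use $\partial^\pi\subset\partial^F$ and the Fréchet fuzzy sum rule (Theorem 2.33 in [7]). Then approximate each of the two Fréchet subgradients. $\square$

We call a $C^1$ function $\varphi$ *V-semiconcave* on a ball if, for some $\sigma$, the inequality $\Delta_\varphi(x,y)\le\sigma V(Jx,y)$ holds on that ball.

**Lemma 2.** *Suppose that every $\bar x\ne0$ is the centre of a closed ball on which there are V-semiconcave functions $\varphi_j$ with uniformly bounded gradients, converging uniformly to a function $\varphi$ with $\varphi(\bar x)=0$ and $\varphi\ge c|\cdot-\bar x|$. Then $X$ is V-proximal trustworthy.*

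**Proof.** Such functions always exist for $\bar x=0$. Indeed, $\varphi_j=(N^2+j^{-2})^{1/2}$ satisfies $\Delta_{\varphi_j}\le\frac j2\Delta_{N^2}$ by concavity of the square root.

Let $x^*\in\partial^Ff(\bar x)$ and $\epsilon>0$. On a small closed ball around $\bar x$, the function $f-\langle x^*,\cdot\rangle+\epsilon\varphi$ has $\bar x$ as its only minimiser. Let $x_j$ minimise $f-\langle x^*,\cdot\rangle+\epsilon\varphi_j$ on this ball. Then $x_j\to\bar x$ and the minimal values converge, so $f(x_j)\to f(\bar x)$. For large $j$, minimality and *V*-semiconcavity give
$$x^*-\epsilon\nabla\varphi_j(x_j)\in\partial^\pi f(x_j).$$
The bound on the gradients does not depend on $\epsilon$, so Lemma 1 applies. $\square$

**Theorem 1.** *A smooth normed plane is V-proximal trustworthy if and only if it is strictly convex.*

**Proof.** Suppose that the unit sphere contains a segment $I$ with midpoint $\bar x$. Let $f=-|\cdot-\bar x|^2$ on $I$ and $f=+\infty$ elsewhere. Then $0\in\partial^Ff(\bar x)$. Since $V(Jx,y)=0$ for $x,y\in I$, the set $\partial^\pi f(x)$ is empty for all $x$ near $\bar x$. Hence the condition of Lemma 1 fails.

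Now let $N$ be strictly convex and let $\bar x\neq0$. Choose linear coordinates $(t,u)$ with $\bar x=(0,1)$. The function $\phi(t):=N(t,1)$ is $C^1$ and strictly convex. Define $h_j$ by $h_j(0)=0$ and
$$h_j'(t)=\max\{-1,\min\{1,\,j(\phi'(t)-\phi'(0))\}\}.$$
Then $j\phi-h_j$ is convex, and $h_j(t)\to|t|$ locally uniformly. On a small ball around $\bar x$, put
$$\varphi_j(t,u):=u\,h_j(t/u)+\big[(N(t,u)-N(\bar x))^2+j^{-2}\big]^{1/2}.$$
The gradients of these functions are uniformly bounded. The function $jN-uh_j(t/u)$ is convex for $u>0$, being the perspective of $j\phi-h_j$. Therefore
$$\Delta_{\varphi_j}(x,y)\le(j+1)\Delta_N(x,y)+\tfrac j2(N(y)-N(x))^2,$$
and $\varphi_j$ is *V*-semiconcave by (1). The limit function is $|t|+|N(t,u)-N(\bar x)|$, which is at least $c(|t|+|u-1|)$. Lemma 2 completes the proof. $\square$

## 3. On Norms of High Smoothness

The argument in this section has two steps. A separation argument turns the failure of the sum rule into a matrix-valued measure annihilated by $DJ$. We then use this measure to find two points at which $J$ takes values too close to be compatible with (2).

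The first step resembles the duality between Catlin's property (P) and Jensen measures [8,9]. The second adapts Morse's induction on critical sets [10] to the two scales $\delta$ and $\sqrt\delta$.

**Definition 3.** *Let $O\subset\mathbb R^d$ be open, $\nu$ a nonzero positive Radon measure on $O$, and $A$ a Borel field of positive semidefinite matrices of trace one. The pair $(A,\nu)$ is admissible if, for each compact $K\subset O$,*
$$\Big|\int\operatorname{tr}(A\,D^2\psi)\,d\nu\Big|\le C_K\|\psi\|_{C^1}\quad\text{for all $\psi\in C^2$ supported in $K$.}\tag{5}$$
*We write $Z$ for the support of $\nu$ in $O$. A $C^1$ map $G$ is a first integral if $DG\,A=0$ $\nu$-a.e.*

Admissibility is preserved by restriction to an open set that meets $Z$. By the chain rule, it is also preserved by a $C^2$ change of coordinates $h$: one replaces $A$ by $Dh\,A\,Dh^T$ and absorbs the trace into $\nu$.

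Suppose next that $Z$ lies in the hyperplane $\{x_d=0\}$. Apply (5) to $\chi(x)\epsilon^2\vartheta(x_d/\epsilon)$, where $\chi$ and $\vartheta$ are test functions and $\vartheta(s)=s^2/2$ near $0$. Letting $\epsilon\to0$ gives $\int\chi A_{dd}\,d\nu=0$, so $Ae_d=0$ $\nu$-a.e. Consequently, if $Z$ lies in a $C^2$ hypersurface, then $d\ge2$ and the pair is admissible in local coordinates on that hypersurface. First integrals restrict to first integrals.

**Definition 4.** *A family of ladders for $(A,\nu)$ consists, for each small $\delta>0$, of a path called the rail and, for each point of the rail, a path from $Z$ to that point, called a rung. We require, with uniform constants, that:*

1. *all these paths lie in one compact subset of $O$;*
2. *the rungs have length $O(\delta)$;*
3. *the rail has length $O(\delta^{1-d/2})$, and its endpoints are at least $c\sqrt\delta$ apart.*

This notion is invariant under changes of coordinates. Ladders in a hypersurface are also ladders in the ambient space.

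**Lemma 3.** *Let $(A,\nu)$ be admissible and let $G:O\to\mathbb R^r$ be a $C^2$ first integral. There is a family of ladders on whose rails the oscillation of $G$ is $O(\delta)$.*

**Proof.** Fix a test function $\chi\ge0$ with $\int\chi\,d\nu>0$, and let $K$ be its support. Let $\eta_\alpha=\eta(\cdot-\alpha)$, $\alpha\in\mathbb Z^r$, be a smooth partition of unity with compact supports. Put
$$Z_\alpha:=\{x\in Z\cap K:G(x)/\delta\in\operatorname{supp}\eta_\alpha\}.$$
Split each $Z_\alpha$ into classes, two points being equivalent if they are joined by a finite chain in $Z_\alpha$ with steps at most $\delta$. Set $\epsilon:=c_1\sqrt\delta$. We claim that, for a small fixed $c_1$ and all small $\delta$, some class has diameter greater than $\epsilon$.

Suppose that all diameters are at most $\epsilon$, where $\delta\le\epsilon$. For each class $P$, choose a point $x_P\in P$ and a smooth cut-off $\zeta_P$. We take $\zeta_P$ equal to $1$ near $P$, supported within distance $\delta/3$ of $P$, and with $|\nabla\zeta_P|\le C/\delta$. For fixed $\alpha$, these cut-offs have disjoint supports. Define
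$$\psi_0(x):=\sum_\alpha\eta_\alpha(G(x)/\delta)\sum_{P\text{ class of }Z_\alpha}\zeta_P(x)|x-x_P|^2 .$$
On $K$ we have $|\psi_0|+|\nabla\psi_0|\le C(\epsilon^2/\delta+\epsilon)$.

Near a point of $Z\cap K$, each inner sum that contributes equals a single function $|x-x_P|^2$. In $\operatorname{tr}(AD^2\psi_0)$, all terms containing $DG$ vanish $\nu$-a.e. Hence
$$\operatorname{tr}(AD^2\psi_0)=2+O(\epsilon^2/\delta)\quad\nu\text{-a.e. on }K.$$
Applying (5) to $\chi\psi_0$ gives $2\int\chi\,d\nu\le C(c_1^2+\epsilon)$, with $C$ independent of $c_1$ and $\delta$. This is false for small $c_1$ and $\delta$, and the claim follows.

Thus some $Z_\alpha$ contains a chain $x_0,\dots,x_M$ with steps at most $\delta$ and $|x_M-x_0|>\epsilon$. Choose one with $M$ minimal. Its points lie within $2\epsilon$ of $x_0$, and nonconsecutive points are more than $\delta$ apart. Therefore $M=O(\delta^{-d/2})$. Take the polygon through these points as the rail, and parts of its edges as rungs. Since $G$ oscillates by $O(\delta)$ on $Z_\alpha$, it does so on the rail. $\square$

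Higher smoothness improves this estimate. Put $\kappa_d:=1+d(d+1)/2$.

**Lemma 4.** *Let $(A,\nu)$ be admissible on $O\subset\mathbb R^d$. Let $F$ and $G$ be $C^j$ maps from $O$ into Euclidean spaces, where $2\le j<\infty$. Assume that $F=0$ on $Z$ and that $G$ is a first integral, and put $s:=\max\{1,j-\kappa_d\}$. There is a family of ladders such that $F=O(\delta^s)$ on the rungs and the oscillation of $G$ on the rails is $O(\delta^s)$.*

**Proof.** The case $s=1$ follows from Lemma 3, because $F$ is locally Lipschitz. Assume that $s>1$, so that $j\ge4$. We argue by induction on $d$.

Choose a point of $Z$ at which $DG$ has the largest rank $r$ among points of $Z$. Near it, take $C^j$ coordinates $(b,z)$ in which $b$ consists of $r$ components of $G$. From now on we work in this chart. The map $b$ is a first integral, and maximality of $r$ gives $D_zG=0$ on $Z$. Thus the $C^{j-1}$ map $\widehat F:=(F,D_zG)$ vanishes on $Z$.

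Let $a\le j-3$ be the largest integer such that all derivatives of $\widehat F$ of order at most $a$ vanish on $Z$. Put
$$F_1:=D^a\widehat F,\qquad j_1:=j-1-a\ge2,\qquad s_1:=\max\{1,j_1-\kappa_{d-1}\}.$$
The map $F_1$ is $C^{j_1}$ and vanishes on $Z$.

We first find ladders such that $F_1=O(\delta^{s_1})$ on the rungs and $b$ oscillates by $O(\delta^{s_1})$ on the rails. If $a=j-3$, then $s_1=1$ and Lemma 3 suffices. Otherwise some component of $F_1$ has nonzero gradient at a point of $Z$. Near that point, $Z$ lies in a $C^{j_1}$ hypersurface. Then $d\ge2$, and the induction hypothesis applies to the restrictions of $F_1$ and $b$.

Let $b_0$ be the value of $b$ at the beginning of the rail. Move each point $(b,z)$ of the rail to $(b_0,z)$, and prolong its rung by the corresponding segment. The displacement is $O(\delta^{s_1})=O(\delta)$, and the rail does not become longer. We therefore still have a family of ladders. Since $F_1$ is locally Lipschitz, $F_1=O(\delta^{s_1})$ on the new rungs.

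Integrating $a$ times along each rung, starting from its end in $Z$, gives
$$\widehat F=O(\delta^{a+s_1})=O(\delta^{\,j-1-\kappa_{d-1}})\quad\text{on the rungs.}$$
On the new rail $b$ is constant. The oscillation of $G$ there is at most the length of the rail times $\sup|D_zG|$, which is $O(\delta^{\,j-\kappa_{d-1}-d/2})$. Both exponents are at least $j-\kappa_{d-1}-d=s$. $\square$

**Theorem 2.** *Let $N$ be a $q$-uniformly convex $C^m$ norm on $\mathbb R^n$, where*
$$2m>q+n(n+1)+3.$$
*Then $N$ is V-proximal trustworthy.*

**Proof.** We may take $m$ finite. Put $H:=DJ$. Fix $\bar x\ne0$ and a closed ball $B$ centred at $\bar x$ with $0\notin B$.

**Claim.** *For every $\epsilon>0$ there are $\psi\in C^2(\mathbb R^n)$ and $\sigma\ge0$ such that $\|\psi\|_{C^1(B)}\le\epsilon$ and $D^2\psi+\sigma H\ge I$ on $B$.*

Suppose that the claim fails for some $\epsilon$. In the space of continuous symmetric matrix fields on $B$, the convex set
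$$\{D^2\psi+\sigma H:\|\psi\|_{C^1(B)}\le\epsilon,\ \sigma\ge0\}$$
then misses the open convex set $\{M:M>I\text{ on }B\}$. By the Hahn–Banach and Riesz theorems, there is a nonzero functional $M\mapsto\int\operatorname{tr}(AM)\,d\nu$ that is bounded above on the first set and bounded below on the second. Here $\nu$ is a finite positive measure on $B$ and $A$ is a symmetric Borel field.

The lower bound forces $A\ge0$ $\nu$-a.e., so we may normalise $\operatorname{tr}A=1$. Letting $\sigma\to\infty$ in the upper bound gives $\int\operatorname{tr}(AH)\,d\nu\le0$. Both matrices are positive semidefinite, so $HA=0$ $\nu$-a.e. Taking $\sigma=0$ gives (5).

Thus $(A,\nu)$ is admissible on $\mathbb R^n\setminus\{0\}$, and $J$ is a $C^{m-1}$ first integral. Apply Lemma 4 with $F=0$ and $G=J$. By (2), the endpoints $x,y$ of the rail satisfy
$$c\,\delta^{(q-1)/2}\le|Jx-Jy|\le C\delta^{\,m-1-\kappa_n}.$$
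Our hypothesis says that $m-1-\kappa_n>(q-1)/2$. Letting $\delta\to0$ gives a contradiction, which proves the claim.

Let $\psi_j$ and $\sigma_j$ be given by the claim for $\epsilon=j^{-2}$, and set
$$\varphi_j(x):=(|x-\bar x|^2+j^{-2})^{1/2}-j\psi_j(x).$$
On $B$ we have $D^2\varphi_j\le j(I-D^2\psi_j)\le j\sigma_jH$, so $\varphi_j$ is *V*-semiconcave. Moreover, $|\nabla\varphi_j|\le2$ and $\varphi_j\to|\cdot-\bar x|$ uniformly on $B$. Lemma 2 completes the proof. $\square$

**Corollary 1.** *A $C^\infty$ norm on $\mathbb R^n$ that is $q$-uniformly convex for some $q$ is V-proximal trustworthy. So is every real analytic norm on $\mathbb R^n$.*

**Proof.** The first assertion is immediate from Theorem 2. An analytic norm is strictly convex, since a segment in its unit sphere would extend to a line. On the product of two unit spheres, $\Delta_N$ is therefore analytic and vanishes only on the diagonal. The Łojasiewicz inequality (Theorem 6.4 in [11]) gives (3) for some $q$. $\square$

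## 4. Smooth Norms That Are Not *V*-Proximal Trustworthy

We now show that the factor $2$ in Theorem 2 cannot be increased.

**Theorem 3.** *Let $n\ge3$. Assume either that $m\ge2$ is an integer and $q>2m$, or that $m=\infty$. There is a strictly convex $C^m$ norm on $\mathbb R^n$, $q$-uniformly convex when $m<\infty$, that is not V-proximal trustworthy. More precisely, there are a Lipschitz function $f$, a vector $e$, a point $\bar x$ and a neighbourhood $\Omega$ of $\bar x$ such that:*

1. *$f$ is differentiable at $\bar x$, $f(\bar x)=0$ and $\langle\nabla f(\bar x),e\rangle>0$;*
2. *$\partial^\pi f(x)\subset e^\perp$ for all $x\in\Omega$;*
3. *if $n\ge4$, then $\partial_G^\pi f(x)\subset e^\perp$ for all $x\in\Omega$, and $N^\pi(S;x)\subset e^\perp$ for all $x\in S\cap\Omega$, where $S:=\{f\le0\}$.*

The norm will be flat to second order in certain directions, except on an open union of thin slabs. The function $f$ will be strongly concave in those directions, so it will have *V*-proximal subgradients only in the slabs. In the slabs, it will be locally constant in the direction $e$.

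Put $d:=n-2$, and use variables $(b,z)\in\mathbb R\times\mathbb R^d$. Fix $\gamma\in(0,1)$. If $m<\infty$, take $\gamma$ so small that
$$2+(1+\gamma)^d\big(2m-2+(m+1)\gamma\big)\le q.\tag{6}$$
We use rapidly increasing frequencies, as in Nash-type iterations:
$$\lambda_k:=2^{(1+\gamma)^k},\qquad\mu_k:=\lambda_k^{2+\gamma},\qquad\theta_k(b,z):=\mu_kb+\lambda_kz_{i(k)}.$$
Here $i(k)\in\{1,\dots,d\}$ is congruent to $k$ modulo $d$. The union of slabs is
$$W:=\bigcup_{k\ge1}\{(b,z):\operatorname{dist}(\theta_k(b,z),\mathbb Z)<2^{-k-4}\}.$$
We need two lemmas.

**Lemma 5.** *There is a Lipschitz function $F$ on $[0,1]\times\mathbb R^d$ such that:*

1. *$\partial_bF=0$ on $W$;*
2. *$\nabla_zF(b,\cdot)$ exists and is Lipschitz, uniformly in $b$;*
3. *$F$ is differentiable, with $\partial_bF>0$, at some point $(\bar b,\bar z)$ with $0<\bar b<1$.*

**Proof.** Choose smooth $1$-periodic functions $\chi_k:\mathbb R\to[0,1]$ with $|\chi_k^{(j)}|\le C_j2^{kj}$. We take $\chi_k=1$ within distance $2^{-k-4}$ of $\mathbb Z$, and $\chi_k=0$ at distance at least $2^{-k-3}$ from $\mathbb Z$. Put
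$$w_k:=\prod_{l=1}^k(1-\chi_l(\theta_l)),\qquad F_k(b,z):=\int_0^bw_k(\beta,z)\,d\beta,$$
with $w_0=1$. The $w_k$ decrease to a function $w$ with values in $[0,1]$ that vanishes on $W$. Hence $F_k\to F:=\int_0^bw\,d\beta$, and assertion 1 holds.

We bound the $z$-derivatives of $F_k$. Leibniz's rule and $k2^k\le4^k$ give
$$|\partial_b^j\partial_z^\alpha w_k|\le C_{j,\alpha}(4^k\mu_k)^j(4^k\lambda_k)^{|\alpha|}.\tag{7}$$
Let $\bar\chi_k$ be the mean of $\chi_k$, and let $Y_{k,j}$ be the $j$-th periodic primitive of $\chi_k-\bar\chi_k$ with mean zero. Then $|Y_{k,j}|\le1$, and
$$F_k=(1-\bar\chi_k)F_{k-1}-E_k,\qquad E_k:=\int_0^bw_{k-1}Y_{k,0}(\theta_k)\,d\beta .$$
Fix an integer $r\ge(1+\gamma)/\gamma$, so that $(\mu_{k-1}/\mu_k)^r\le\mu_k^{-1}$. Integrating by parts $r$ times gives
$$E_k=\sum_{j=0}^{r-1}\frac{(-1)^j}{\mu_k^{j+1}}\Big[(\partial_b^jw_{k-1})Y_{k,j+1}(\theta_k)\Big]_0^b+\frac{(-1)^r}{\mu_k^r}\int_0^b(\partial_b^rw_{k-1})Y_{k,r}(\theta_k)\,d\beta .$$
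By (7), for $|\alpha|\le2$,
$$|\partial_z^\alpha E_k|\le C4^{k(r+2)}\lambda_k^2\mu_k^{-1}=C4^{k(r+2)}\lambda_k^{-\gamma}.$$
These bounds are summable. Since $0\le1-\bar\chi_k\le1$, the first and second $z$-derivatives of $F_k$ are bounded independently of $k$. Hence $F$ is Lipschitz and assertion 2 holds.

For fixed $z$, the set $\{b\in[0,1]:\chi_k(\theta_k)\ne0\}$ has measure at most $2^{-k-1}$. Therefore $F(1,z)-F(0,z)\ge1/2$. Assertion 3 follows from the theorems of Rademacher and Fubini. $\square$

Next, choose smooth $1$-periodic functions $\rho_k\ge0$ of mean one, supported in $\{\operatorname{dist}(\cdot,\mathbb Z)<2^{-k-4}\}$, with $|\rho_k^{(j)}|\le C_j2^{k(j+1)}$. Let $\Gamma_k$ be the periodic function of mean zero with $\Gamma_k''=\rho_k-1$. Define
$$\Psi(b,z):=\sum_{k\ge1}c_k\Big(\tfrac12z_{i(k)}^2+\lambda_k^{-2}\Gamma_k(\theta_k)\Big),\qquad c_k:=\begin{cases}c_0\lambda_k^{2-\gamma}\mu_k^{-m},&m<\infty,\\ c_0\exp(-\mu_k),&m=\infty.\end{cases}$$
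The derivatives of order $j$ of $c_k\lambda_k^{-2}\Gamma_k(\theta_k)$ are $O(c_k\lambda_k^{-2}2^{kj}\mu_k^j)$, which is summable for every finite $j\le m$. Hence $\Psi\in C^m$. We fix $c_0>0$ so small that $\|D^2\Psi\|\le1/2$.

We also have $\sum c_k\mu_k4^k<\infty$, so both series
$$D_z^2\Psi=\sum_kc_k\rho_k(\theta_k)\,e_{i(k)}\otimes e_{i(k)},\qquad D_z^2\partial_b\Psi=\sum_kc_k\mu_k\rho_k'(\theta_k)\,e_{i(k)}\otimes e_{i(k)}\tag{8}$$
converge uniformly. Both vanish outside $W$. The map
$$\mathbf p(b,z):=(b-\partial_b\Psi(b,z),\,z)$$
is a bi-Lipschitz $C^{m-1}$ diffeomorphism of $\mathbb R^{n-1}$.

**Lemma 6.** *The function $\phi(t,z):=\max_b\{tb-b^2/2+\Psi(b,z)\}$ is $C^m$ and strictly convex, and*
$$\Delta_\phi(\mathbf p(b,z),\mathbf p(b,z'))=\Delta_{\Psi(b,\cdot)}(z,z').\tag{9}$$
*If $m<\infty$, then $\Delta_\phi(p,p')\ge c|p-p'|^q$ whenever $|p-p'|$ is sufficiently small.*

**Proof.** The expression in braces has second derivative at most $-1/2$ in $b$. Its maximiser is determined by $(t,z)=\mathbf p(b,z)$. Hence $\nabla\phi(\mathbf p(b,z))=(b,\nabla_z\Psi(b,z))$, and $\phi\in C^m$.

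Let $p=\mathbf p(b,z)$ and $p'=\mathbf p(b',z')=(t',z')$. Put $\Lambda(\beta):=t'\beta-\beta^2/2+\Psi(\beta,z')$, which is maximal at $b'$. Direct substitution gives
$$\Delta_\phi(p,p')=\Lambda(b')-\Lambda(b)+\Delta_{\Psi(b,\cdot)}(z,z')\ge\tfrac14(b'-b)^2+\Delta_{\Psi(b,\cdot)}(z,z').\tag{10}$$
For $b'=b$, the equality in (10) is (9).

The function $\Psi(b,\cdot)$ is a sum of convex functions of single coordinates. Let $2\ell=|z_i'-z_i|>0$ be the largest coordinate difference, and take the least $k$ with $i(k)=i$ and $\lambda_k\ell\ge1$. The integral of $\rho_k(\theta_k)$ over any $z_i$-interval of length $\ell$ is at least $\ell/2$. Taylor's formula and (8) therefore give
$$\Delta_{\Psi(b,\cdot)}(z,z')\ge c_k\ell^2/2>0.$$
Together with (10), this proves strict convexity.

For small $\ell$, minimality of $k$ gives $\lambda_k\le\ell^{-(1+\gamma)^d}$. If $m<\infty$, then (6) yields $c_k\ell^2\ge c_0\ell^q$. The last assertion follows from (10), because $\mathbf p$ is bi-Lipschitz. $\square$

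**Proof of Theorem 3.** *Step 1: the norm.* Put $\bar p:=\mathbf p(\bar b,\bar z)$ and $\phi_1(p):=1+\Delta_\phi(\bar p,\bar p+p)$. Write points of $\mathbb R^n$ as $(p,u)\in\mathbb R^{n-1}\times\mathbb R$. With $R:=2\max_{|p|\le2}\phi_1(p)$, set
$$P(p,u):=u\,\phi_1(p/u)\quad(u>0),\qquad E(p,u):=(R^2|p|^2+u^2/4)^{1/2}.$$
We glue these functions by the usual device of a smooth maximum. Let $\varrho$ be a smooth probability density with mean $1$, supported in $[2/3,4/3]$. For $\alpha,\beta>0$, put
$$\mathcal M(\alpha,\beta):=\int\max\{\alpha,\tau\beta\}\varrho(\tau)\,d\tau .$$
This function is smooth, convex and positively homogeneous. Its partial derivatives are nonnegative, with sum at least $2/3$. It equals $\alpha$ when $\alpha\ge4\beta/3$, and $\beta$ when $\alpha\le2\beta/3$.

Define $N:=\mathcal M(P,E)$ on the cone $\{|p|<2u\}$. Extend it evenly to the opposite cone, and put $N:=E$ elsewhere. Since $E\ge2P$ for $u\le|p|\le2u$, the function $N$ is $C^m$ and locally convex away from the origin. It is thus convex along all lines that miss the origin, and by continuity along all lines. Hence $N$ is a norm. Near $\bar x:=(0,1)$ it coincides with $P$.

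On the cone we have $\Delta_N\ge\frac23\min\{\Delta_P,\Delta_E\}$, and
$$\Delta_P((p,u),(p',u'))=u'\Delta_{\phi_1}(p/u,p'/u').\tag{11}$$
Radial projection onto the unit sphere is locally Lipschitz. By Lemma 6, it follows that $\Delta_N>0$ for distinct nearby unit vectors, and that (3) holds for such vectors when $m<\infty$. Hence $N$ is strictly convex. When $m<\infty$, compactness then gives (3) for all unit vectors, so $N$ is $q$-uniformly convex.

*Step 2: the function.* Put
$$g(b,z):=F(b,z)-F(\bar b,\bar z)-L|z-\bar z|^2+\langle a_0,z-\bar z\rangle .$$
By Lemma 5, we can choose $L$ so that
$$g(b,z+\zeta)\le g(b,z)+\langle\nabla_zg(b,z),\zeta\rangle-|\zeta|^2.\tag{12}$$
We choose $a_0$ so that $\nabla_zg(\bar b,\bar z)\ne0$. The map $\nabla_zg$ is jointly continuous, since $g$ is continuous and the maps $\nabla_zg(b,\cdot)$ are uniformly Lipschitz.

Let $\Xi(b,z):=(\mathbf p(b,z)-\bar p,\,1)$. The formula $x=u\,\Xi(b,z)$ defines $C^1$ coordinates $(b,z,u)$ near $\bar x$. Take a small open ball $\Omega$ around $\bar x$ on which $N=P$, $0<b<1$ and $\nabla_zg\ne0$. On $\Omega$, set
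$$f(x):=u\,g(b,z),$$
and extend $f$ to a Lipschitz function on $\mathbb R^n$.

Let $e$ be the first coordinate vector of $\mathbb R^n$. Motion in the direction $e$ fixes $z$ and $u$, and increases $b$ at a positive rate. Assertion 1 therefore follows from Lemma 5.

*Step 3: the subgradients.* Let $x=u\,\Xi(b,z)\in\Omega$. If $(b,z)\in W$, then $f$ is constant on a segment centred at $x$ with direction $e$. All three inclusions in assertions 2 and 3 then hold at $x$.

Assume from now on that $(b,z)\notin W$. For small $\zeta\in\mathbb R^d$, put $y(\zeta):=u(\zeta)\,\Xi(b,z+\zeta)$, where $u(\zeta)>0$ is chosen so that $N(y(\zeta))=N(x)$. Both matrices in (8) vanish at $(b,z)$. By (1), (11) and (9),
$$V(Jx,y(\zeta))=o(|\zeta|^2),\qquad\Xi(b,z+\zeta)=\Xi(b,z)+Q\zeta+o(|\zeta|^2),\tag{13}$$
where $Q:=D_z\Xi(b,z)$.

Suppose that $x^*\in\partial^\pi f(x)$. Since $f$ is positively homogeneous on $\Omega$, we have $\langle x^*,x\rangle=f(x)$. Thus $f(y)-\langle x^*,y\rangle\ge-\sigma V(Jx,y)$ for $y$ near $x$. Substituting $y=y(\zeta)$ and dividing by $u(\zeta)$ gives
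$$g(b,z+\zeta)\ge g(b,z)+\langle x^*,Q\zeta\rangle+o(|\zeta|^2).\tag{14}$$
Adding the inequalities for $\zeta$ and $-\zeta$ contradicts (12). Hence $\partial^\pi f(x)=\varnothing$, and assertion 2 is proven. By assertions 1 and 2 and Lemma 1, $N$ is not *V*-proximal trustworthy.

*Step 4: the case $n\ge4$.* Now $d\ge2$. If $x^*\in\partial_G^\pi f(x)$, the subgradient inequality has the additional error term $\sigma(f(y)-f(x))^2$. Restrict $\zeta$ to a line in the kernel of the derivative at $0$ of $\zeta\mapsto f(y(\zeta))$. On this line the additional term is $o(|\zeta|^2)$. We obtain (14) there and the same contradiction, so $\partial_G^\pi f(x)=\varnothing$.

Finally, let $x\in S$ and $x^*\in N^\pi(S;x)$. We may assume that $g(b,z)=0$, since otherwise $x$ is interior to $S$. Homogeneity gives $\langle x^*,x\rangle=0$. Put $a:=\nabla_zg(b,z)\ne0$, choose a unit vector $v\perp a$, and set
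$$\zeta_\pm:=\pm hv+h^2a/|a|^2 .$$
By (12), $y(\zeta_\pm)\in S$ for small $h$. By (13), $\langle x^*,Q\zeta_\pm\rangle\le o(h^2)$. Adding these two inequalities gives $\langle x^*,Qa\rangle\le0$.

On the other hand, the directional derivative of $f$ at $x$ in the direction $-Qa$ is $-|a|^2<0$. As $f$ is Lipschitz, every direction close to $-Qa$ points into $S$. Thus $x^*$ is nonpositive on a neighbourhood of $-Qa$ and nonnegative at $-Qa$ itself. Hence $x^*=0$, which proves assertion 3. $\square$

**Corollary 2.** *The bounds (4) hold for all $n\ge3$ and $q>4$.*

**Proof.** Theorem 3 excludes every integer $m$ with $2\le m<q/2$, and hence also $m=1$. For $n\ge3$ we have $(n(n+1)+3)/2\le n^2-1$. Theorem 2 therefore applies to $m=\lfloor q/2\rfloor+n^2$. $\square$

**Remark 1.** For finite $m$, the spaces of Theorem 3 are $2$-uniformly smooth and $q$-uniformly convex. Even the closed convex hull of the limiting *V*-proximal subdifferential of $f$ at $\bar x$ lies in $e^\perp$, and so it misses $\nabla f(\bar x)$. Thus the equality $\partial^{L\pi}f=\partial^{LF}f$ between the limiting *V*-proximal and limiting Fréchet subdifferentials, used in the proof of Theorem 5 of [1], fails for a Lipschitz function on $\mathbb R^3$.

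For $n\ge4$, the Fréchet normal $\nabla f(\bar x)\in N^F(S;\bar x)$ is at positive distance from all *V*-proximal normals at nearby points. Hence Proposition 1 of [1] becomes false if trustworthiness is omitted.

**Remark 2.** For $m=2$, the number $4$ in the condition $q>4$ of Theorem 3 cannot be lowered. Suppose that $J$ is Lipschitz and that $N$ is $q$-uniformly convex with $q<4$. By Lemma 1 and Corollary 8.47 in [12], it suffices to approximate a Euclidean proximal subgradient $x^*$ of $f$ at $\bar x$.

Let $x_\sigma$ minimise $f-\langle x^*,\cdot\rangle+\sigma V(J\bar x,\cdot)$ on a small closed ball around $\bar x$. Put $r:=|x_\sigma-\bar x|$ and $v:=V(J\bar x,x_\sigma)$. Then $c\sigma r^q\le\sigma v\le Cr^2$, so $r\to0$ and $f(x_\sigma)\to f(\bar x)$ as $\sigma\to\infty$. For large $\sigma$,
$$x^*-2\sigma(Jx_\sigma-J\bar x)\in\partial^\pi f(x_\sigma).$$
Since $N^2$ is convex with Lipschitz gradient, $|Jx_\sigma-J\bar x|^2\le Cv$. The error is therefore at most $C\sigma\sqrt v\le Cr^{2-q/2}$, which tends to zero.
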